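# Probabilistic Reasoning given Inexact Distribution Evidence: Prior-Free Bounds on the Mean Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matsushima proved that, for conditionally independent evidence, the posterior distribution minimizes Kullback-Leibler (K-L) information from the prior among the distributions with its exact marginals. We extend this theorem to inexact, possibly inconsistent, marginals. Suppose that $k$ variables with at most $q$ values each receive such evidence, and that their marginals have mean total error at most a known number $D\le 1/4$ in variation distance. A penalized minimization then recovers the posterior with mean K-L loss at most $2D\log(2qk/D)$, for every prior and all likelihoods. The mean is taken over the evidence. The bound holds on general spaces when $\log q$ bounds the maximal leakage of each piece of evidence. In this class of models, we determine the minimax K-L loss asymptotically for $k\ge2$ and bounded $q$, as the error of each marginal tends to zero. For $k\ge4$, we determine the minimax variation distance up to an absolute constant. For finite variables and a fixed error per marginal, the number of Junction Tree propagations needed depends on neither $k$ nor the prior.

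## 1 Introduction

Type 1 probabilistic reasoning [Matsushima 2005] takes as input a prior $P_{in}$ of $X=(X_1,\dots,X_n)$ and the posterior marginals of $X_1,\dots,X_k$. Its target is the whole posterior. The evidence behind the marginals is hidden, and so are its likelihoods. In Type 2 reasoning, the likelihoods themselves are supplied.

Theorem 1 of [Matsushima 2005] solves the Type 1 problem for conditionally independent evidence: the posterior is the I-projection [Csiszár 1975] of the prior onto the given marginals. Conversions between the two types were also studied in [Chan and Darwiche 2005] and [Pan *et al.* 2006].

That theorem needs exact marginals. Rounded or estimated marginals may be inconsistent [Vomlel 2004]. Even for consistent ones, an error exponentially small in $k$ can move the I-projection by a constant (Example 1). Previous stability bounds, reviewed in Section 4.2, depend on the prior or on the magnitude of the log-likelihoods.

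Our first aim is a version of the theorem for inexact marginals with neither dependence (Theorems 1 and 2). Its guarantee holds in the mean and with high probability over the evidence. It contains the original theorem, and its mean version also allows dependent evidence and a wrong prior at an additive cost. The rule we analyze is a known regularization. The new step is an approximation of the posterior by bounded likelihoods whose mean error does not involve the prior.

Secondly, we prove matching lower bounds (Theorems 3 and 4). They hold even for rules that know how the evidence is generated.

Finally, for finite variables we carry out the rule by a prescribed number of Type 2 propagations (Theorem 5).

## 2 Formalization of Type 1 reasoning with inexact evidence

All variables take values in standard Borel spaces, and logarithms are natural. We write $I(\cdot\|\cdot)$ for K-L information, $V(P,Q)=\sup_B|P(B)-Q(B)|$ for variation distance, and $Q_j$ for the marginal of $X_j$ under $Q$. The implicit evidence is $E=(E_1,\dots,E_k)$. The posterior given $E=e$ is $P_e$, with marginals $P_{e,j}$.

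**Assumption 1** *The joint law of $(X,E)$ is*
$$P_{in}(dx)\prod_{j=1}^k\beta_j(e_j|x_j)\,\nu_j(de_j),\tag{1}$$
*where each $\beta_j(\cdot|x_j)$ is a probability density with respect to a σ-finite measure $\nu_j$.*

For discrete variables this is the assumption of [Matsushima 2005]. Zeros are allowed in the prior and in the likelihoods.

**Definition 1** *The kernel $\beta_j$ has size at most $q_j$ if there is a measurable $M_j$ with $\beta_j(e_j|x_j)\le M_j(e_j)$ for all $x_j,e_j$ and $\int M_j\,d\nu_j\le q_j$.*

The least such $q_j$ is the sum of [Shtarkov 1987], and its logarithm is the maximal leakage of [Issa *et al.* 2020]. If $X_j$ has $q$ values, every kernel has size at most $q$: take $M_j=\sum_{x_j}\beta_j(\cdot|x_j)$. The same holds if $E_j$ has $q$ values.

**Definition 2** *A report $r=(r_1,\dots,r_k)$ consists of a distribution $r_j$ for each $X_j$. Inexact Type 1 reasoning receives $P_{in}$ and a report $R$ generated from $E$, possibly at random. Its target is $P_E$. The mean error of $R_j$ is $\mathbb E\,V(R_j,P_{E,j})$, and the mean total error is the sum over $j$. A rule $\Phi$ maps reports to distributions of $X$, and its mean K-L loss is $\mathbb E\,I(P_E\|\Phi(R))$.*

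The following family shows why the constrained minimization has to be changed. It is also used for the lower bounds. Its doubling part is an ill-conditioned 0/1 configuration of the kind studied in [Alon and Vu 1997].

**Example 1** Fix integers $L,s\ge0$ and $0\le\theta\le1/2$, and put $\mu=1/(8(L+1))$. There are two binary variables at each level $i=0,\dots,L+s$. Let $u_i,u_i'$ be their unit vectors, $t_i=u_i+u_i'$, and $t_{-1}=0$. The distribution $P^\theta$ gives

- mass $\mu(1+(-1)^i\theta)$ to $t_{i-1}+t_i$, for $0\le i\le L$;
- mass $\mu2^{L-i}(1+(-1)^i\theta)$ to each of $t_{i-1}+u_i$ and $t_{i-1}+u_i'$, for $L<i\le L+s$;
- the remaining mass to the origin.

It has three properties.

(a) A variable at level $i$ equals 1 only at points of index $i$ or $i+1$. The terms in $\theta$ cancel in its marginal, except at the last level. Hence
$$\sum_jV(P^\theta_j,P^0_j)=2\mu\theta2^{-s},\qquad V(P^\theta,P^0)\ge\tfrac12(L+1)\mu\theta=\theta/16.\tag{2}$$

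(b) On the support, $P^\theta(x)/P^0(x)=\exp(c+\sum_iw_i\,t_i\cdot x)$, where $|c|\le2\theta$ and
$$|w_i|\le2\theta(L+1)\quad(i\le L),\qquad |w_i|\le6\theta(L+1)2^{i-L}\quad(i>L).\tag{3}$$
Indeed, the origin has $P^0$-mass at least $5/8$, so every ratio lies in $[1-\theta,1+\theta]$. Let $c$ be the log-ratio at the origin and $\gamma_i=\log(1+(-1)^i\theta)-c$, so that $|\gamma_i|\le4\theta$. Starting from $w_{-1}=0$, solve $2w_{i-1}+2w_i=\gamma_i$ for $i\le L$ and $2w_{i-1}+w_i=\gamma_i$ for $i>L$. Induction gives (3).

(c) Each point involves at most two consecutive levels. Group the binary variables by the parity of the level and by the prime. In each group at most one variable equals 1. Each group can therefore be merged into one variable that records which, if any. Properties (a) and (b) carry over to these four variables.

Now take $L=0$, the prior $P^0$, and uninformative evidence. Report the marginals of $P^{1/2}$, with total error $2^{-s-3}$. The support is affinely independent, so the constrained minimization returns $P^{1/2}$. Its distance from the true posterior $P^0$ is at least $1/32$ for every $s$.

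## 3 A basic rule for inexact Type 1 reasoning

### 3.1 Relationship between the output and the posterior

**Definition 3** *Given numbers $\lambda_j\ge0$, the output for a report $r$ is*
$$\hat P_r=\arg\min_Q\Big\{I(Q\|P_{in})+\sum_j\lambda_jV(Q_j,r_j)\Big\}.\tag{4}$$

This penalty is used in unbalanced optimal transport [Chizat *et al.* 2018]. Let $\mathcal F$ be the set of $f=(f_1,\dots,f_k)$ in which $f_j$ is a measurable function of $x_j$ with values in $[0,\lambda_j]$. Put
$$Z(f)=\int\exp\Big(\sum_jf_j\Big)dP_{in},\qquad dP_f=\frac{\exp(\sum_jf_j)}{Z(f)}\,dP_{in},\qquad J_r(f)=\sum_j\int f_j\,dr_j-\log Z(f).$$

The first lemma is the standard duality and comparison argument for regularized maximum entropy [Dudík *et al.* 2007]. We prove the form that we need.

**Lemma 1** *The function $J_r$ has a maximizer $f\in\mathcal F$, and $P_f$ is the unique minimizer in (4). Moreover, if $f\in\mathcal F$ satisfies $J_r(f)\ge\max J_r-\eta$, then for every distribution $Q$ and every $g\in\mathcal F$,*
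$$I(Q\|P_f)\le I(Q\|P_g)+2\sum_j\lambda_jV(Q_j,r_j)+\eta.\tag{5}$$

**Proof:** Let $J_Q$ denote $J_r$ with $r_j$ replaced by $Q_j$. For all $f\in\mathcal F$,
$$I(Q\|P_f)=I(Q\|P_{in})-J_Q(f),\qquad |J_Q(f)-J_r(f)|\le\sum_j\lambda_jV(Q_j,r_j).\tag{6}$$
Applying (6) to $f$ and to $g$ gives (5).

The set $\mathcal F$ is bounded, closed and convex in $\bigoplus_jL^2(r_j+P_{in,j})$, and $J_r$ is concave and continuous on it. So a maximizer $f$ exists. Differentiating along segments in $\mathcal F$ shows that $f_j$ maximizes $\int g_j\,d(r_j-P_{f,j})$ over $0\le g_j\le\lambda_j$. Thus
$$\int f_j\,d(r_j-P_{f,j})=\lambda_jV(P_{f,j},r_j),$$
and the objective in (4) equals $J_r(f)$ at $P_f$. By (6), at any $Q$ it is at least $J_r(f)+I(Q\|P_f)$. ∎

The true likelihoods need not correspond to any element of $\mathcal F$. The next lemma supplies a substitute. Put
$$A=\sum_j\log\big(1+(q_j-1)\exp(-\lambda_j)\big).$$

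**Lemma 2** *Suppose Assumption 1 holds with sizes at most $q_j$. For almost every $e$ there are $g^e\in\mathcal F$ and $\zeta(e)\ge0$ such that*
$$\frac{dP_e}{dP_{g^e}}\le\exp\zeta(e),\qquad \mathbb E\exp\zeta(E)\le\exp A.\tag{7}$$

**Proof:** Let $b_j(e_j|x_j)=\max\{\beta_j(e_j|x_j),\ \exp(-\lambda_j)M_j(e_j)\}$. Since $\beta_j\le M_j$, we have $b_j\le(1-\exp(-\lambda_j))\beta_j+\exp(-\lambda_j)M_j$. Hence, for every $x$,
$$\int\prod_jb_j(e_j|x_j)\,\nu_j(de_j)\le\exp A.\tag{8}$$

Let $p(e)=\int\prod_j\beta_j\,dP_{in}$ and $b(e)=\int\prod_jb_j\,dP_{in}$. Almost surely $p(e)>0$ and $0<M_j(e_j)<\infty$. Define
$$g^e_j=\lambda_j+\log\frac{b_j(e_j|\cdot)}{M_j(e_j)}\in[0,\lambda_j],\qquad\zeta(e)=\log\frac{b(e)}{p(e)}\ge0.$$
Then $dP_e/dP_{g^e}=\exp(\zeta(e))\prod_j(\beta_j/b_j)\le\exp\zeta(e)$. Also $\mathbb E\exp\zeta(E)\le\int b(e)\prod_j\nu_j(de_j)$, which is at most $\exp A$ by (8). ∎

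**Theorem 1** *Suppose Assumption 1 holds with sizes at most $q_j$. For almost every $e$, simultaneously for all reports $r$,*
$$I(P_e\|\hat P_r)\le2\sum_j\lambda_jV(r_j,P_{e,j})+\zeta(e).\tag{9}$$
*For every prior, the remainder satisfies*
$$\mathbb E\,\zeta(E)\le A,\qquad\Pr\{\zeta(E)>t\}\le\frac{\exp A-1}{\exp t-1}\quad(t>0).$$

**Proof:** By (7), $I(P_e\|P_{g^e})\le\zeta(e)$. Use (5) with $Q=P_e$, $g=g^e$ and $\eta=0$. The bounds on $\zeta$ follow from (7), by Jensen's inequality and by Markov's inequality for $\exp\zeta-1$. ∎

**Remark 1** Theorem 1 of [Matsushima 2005] is a special case. For finite variables and positive likelihoods, take $M_j=\max_{x_j}\beta_j$ and $\lambda_j$ large. Then $b_j=\beta_j$ and $\zeta=0$. For an exact report, (9) gives $\hat P_r=P_e$. The penalty in (4) vanishes on the constraint set, so $P_e$ is also the constrained minimizer.

We now optimize $\lambda_j$ and drop Assumption 1. The result involves the function in Fano's inequality,
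$$\phi_q(y)=-y\log y-(1-y)\log(1-y)+y\log(q-1).$$
Our upper bounds come from measurable pointwise bounds, so expectations in them may be read as outer expectations.

**Theorem 2** *Let $(X,E)$ have any joint law. Let $\beta_j\ge0$ be any kernels of size at most $q_j$ with $\int\beta_j(\cdot|x_j)\,d\nu_j\le1$. Let $\Delta$ be the K-L information of the law of $(X,E)$ relative to the measure (1). Suppose $R_j$ has mean error at most $\delta_j$, where $0<2\delta_j\le1-1/q_j$, and choose*
$$\lambda_j=\log\frac{(q_j-1)(1-2\delta_j)}{2\delta_j}.\tag{10}$$
*Then*
$$\mathbb E\,I(P_E\|\hat P_R)\le\sum_j\phi_{q_j}(2\delta_j)+\Delta.\tag{11}$$
*In particular, $\Delta=0$ if Assumption 1 holds with these kernels.*

**Proof:** We may assume $\Delta<\infty$. Then $b_j$ and $g^e$ are defined almost surely as in Lemma 2. Let $B$ be the measure (1) with $b_j$ in place of $\beta_j$. Since $b_j\ge\beta_j$, the K-L information of the true law relative to $B$ is at most $\Delta$.

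Under $B$, the conditional law of $X$ given $e$ is $P_{g^e}$. By (8), the total mass of $B$ is at most $\exp A$. So the K-L information between the two marginals of $E$ is at least $-A$. The chain rule gives $\mathbb E\,I(P_E\|P_{g^E})\le\Delta+A$. By (5),
$$\mathbb E\,I(P_E\|\hat P_R)\le\Delta+A+2\sum_j\lambda_j\,\mathbb E\,V(R_j,P_{E,j}).\tag{12}$$
With (10), the $j$th term of $A$ is $-\log(1-2\delta_j)$. Adding $2\lambda_j\delta_j$ to it gives $\phi_{q_j}(2\delta_j)$. ∎

**Remark 2** Kernels of infinite size are covered when the mutual information is finite. Suppose Assumption 1 holds and $I(X_j;E_j)<\infty$. Take $\nu_j$ to be the law of $E_j$, and write the true density as $\exp\imath_j$. For $\delta_j\le1/3$, apply Theorem 2 with $q_j=1/\delta_j$ and $\beta_j=\min\{\exp\imath_j,q_j\}$. The mean K-L loss is at most
$$\sum_j\Big[\phi_{1/\delta_j}(2\delta_j)+\mathbb E\big(\imath_j-\log(1/\delta_j)\big)^+\Big].$$
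This tends to zero with the errors, and it depends on the model only through the laws of the pairs $(X_j,E_j)$.

### 3.2 Optimality of the rule

An *instance* consists of finite variables, a prior, kernels satisfying Assumption 1, and a report. In the lower bounds, the rule may be chosen with full knowledge of the instance.

**Theorem 3** *Let $q_j\ge2$ and $0<2\delta_j\le1-1/q_j$. Consider instances with sizes at most $q_j$ and mean errors at most $\delta_j$.*

1. *If the $q_j$ are integers, there is an instance on which every rule has mean K-L loss at least $\frac12\sum_j\phi_{q_j}(2\delta_j)$.*
2. *If $k\ge2$ and all $\delta_j\le1/54$, there is an instance on which every rule has mean K-L loss at least $\sum_j2\delta_j\log\frac1{153\delta_j}$.*

*Hence, for $k\ge2$ and bounded $q_j$, the minimax mean K-L loss is $(1+o(1))\sum_j\phi_{q_j}(2\delta_j)$ as $\max_j\delta_j\to0$, uniformly in $k$.*

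So the factor 2 inside Fano's function cannot be reduced. The next theorem shows that the square root arising from Pinsker's inequality is also necessary, as is each part of the logarithm.

**Theorem 4** *Let $q\ge2$ and $0<D\le1/4$. Suppose Assumption 1 holds with sizes at most $q$, and the mean total error is at most $D$. Choose $\lambda_j$ by (10) with $q_j=q$ and $\delta_j=D/k$. Then*
$$\mathbb E\,I(P_E\|\hat P_R)\le2D\log\frac{2qk}D,\qquad\mathbb E\,V(P_E,\hat P_R)\le\sqrt{D\log\frac{2qk}D}.\tag{13}$$
*Conversely, if $k\ge4$, there is an instance satisfying these conditions on which every rule has*
$$\mathbb E\,V(P_E,\Phi(R))\ge c_0\min\Big\{1,\sqrt{D\log\frac{2qk}D}\Big\},\tag{14}$$
*where $c_0>0$ is an absolute constant.*

**Proof of Theorems 3 and 4:** See the Appendix.

For binary variables, a total error that is a small multiple of $1/\log k$ therefore suffices for a small mean variation distance. The constrained minimization can fail at a total error of $2^{-k/2-2}$, by Example 1.

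## 4 A procedure on Junction Trees

### 4.1 A propagation algorithm

Let the variables be finite, let $X_j$ have $m_j$ values, and let the prior be given on a Junction Tree. The distribution $P_f$ is the result of Type 2 reasoning with likelihoods $\exp f_j$. One ordinary propagation therefore yields all its marginals.

**[Procedure 1]**

1. Set $f^1_j\equiv\lambda_j/2$ and $\eta_j=\lambda_j\sqrt{m_j/(8T)}$.
2. For $t=1,\dots,T$, compute the marginals $p^t_j$ of $P_{f^t}$ by one propagation. For all $j$, set $f^{t+1}_j=f^t_j+\eta_j(r_j-p^t_j)$ and clip each entry to $[0,\lambda_j]$.
3. Put $\bar f=T^{-1}\sum_{t=1}^Tf^t$, and output $P_{\bar f}$ by one more propagation.

**Theorem 5** *For finite variables, under the assumptions of Theorem 1, the output of Procedure 1 satisfies (9) with $V(r_j,P_{e,j})$ replaced by $V(r_j,P_{e,j})+\sqrt{m_j/(8T)}$.*

**Proof:** We apply the projected gradient argument of [Zinkevich 2003] to each $j$ with $\lambda_j>0$. Let $g$ maximize $J_r$. Clipping does not increase the Euclidean distance to $g_j$. Also $\|f_j^1-g_j\|^2\le m_j\lambda_j^2/4$ and $\|r_j-p_j^t\|^2\le2$. Expanding $\|f_j^{t+1}-g_j\|^2$ and summing over $t$ gives
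$$\sum_t\langle r_j-p^t_j,\ g_j-f^t_j\rangle\le\frac{m_j\lambda_j^2}{8\eta_j}+\eta_jT=2\eta_jT.$$
The function $J_r$ is concave, with gradient $(r_j-p^t_j)_j$ at $f^t$. Hence $J_r(g)-J_r(\bar f)\le2\sum_j\eta_j$. Use (5) as in Theorem 1, now with $\eta=2\sum_j\eta_j$. ∎

With $\lambda_j$ as in (10), any $T\ge\max_jm_j/(8\delta_j^2)$ therefore gives at most twice the bound (11).

### 4.2 Comparisons with previous research

The comparison inequality of [Dudík *et al.* 2007], applied with the true likelihoods, gives (9) with $\zeta=0$ when all likelihood ratios are at most $\exp\lambda_j$. Lemma 2 removes this restriction at a cost independent of the prior.

Stability of the constrained minimizer has been proved for bounded log-densities [Carlier and Laborde 2020], for costs satisfying Lipschitz-type conditions [Eckstein and Nutz 2022], and for Schrödinger bridges with many regular marginals [Yao *et al.* 2026].

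For finite supports in $\mathbb Z^m$ whose convex hull has small facet coefficients, [Straszak and Vishnoi 2019] showed that an error $\varepsilon$ in the mean moves the maximum entropy distribution by at most $\mathrm{poly}(m,\log(1/\varepsilon))\sqrt\varepsilon$. For a nonuniform prior, their constant also depends on its smallest positive probability.

These stability results hold for every admissible marginal vector, whereas ours average over the evidence or exclude an event of small probability. Our bounds therefore do not imply theirs. Such a qualification is unavoidable for arbitrary priors. The last block in the Appendix, with $L=0$ and $s$ large, has two outcomes with arbitrarily close marginals whose posteriors are at distance at least $1/32$.

**Remark 3** Straszak and Vishnoi asked whether their $\sqrt\varepsilon$ can be improved to $\varepsilon$. Example 1 shows that it cannot. Take $L=0$ and $\theta=2^{-s}$ with $s\ge1$. By (3), $|\sum_iw_i\,t_i\cdot x|\le24$ on the whole cube $\{0,1\}^{2s+2}$.

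To each $x$ in the cube attach a set $Y_x\subset\{0,1,2,3\}^{6s}$ that contains $\{0,3\}^{6s}$ and is symmetric about the center. Give it $4^{6s}P^0(x)$ elements if $P^0(x)>0$, and $2^{6s}$ otherwise. This is possible because these are even integers between $2^{6s}$ and $4^{6s}$. The convex hull of $\{(x,y):y\in Y_x\}$ is a box of dimension $8s+2$.

The uniform distribution on this set and its tilt by $\exp(\sum_iw_i\,t_i\cdot x)$ are both maximum entropy distributions. They have the same mean of $y$, and their laws of $x$ are within $O(16^{-s})$ of $P^0$ and $P^\theta$. By (2), their means differ by $O(4^{-s})$, while their variation distance is $\Omega(2^{-s})$.

## 5 Conclusion

We extended the minimum K-L characterization of Type 1 reasoning to inexact marginals. Under Assumption 1, with known bounds $q_j$ on the sizes and $\delta_j$ on the mean errors, the mean K-L loss is at most $\sum_j\phi_{q_j}(2\delta_j)$ for every prior. This is asymptotically minimax for $k\ge2$, bounded sizes and small errors. In terms of the mean total error, the resulting bound on variation distance has the optimal order for $k\ge4$. We have not determined that order for $k=2,3$.

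## Appendix: Proofs of Theorems 3 and 4

### Proof of Theorem 3

The smallest mean K-L loss on an instance is $I(X;E|R)$. It is attained by the conditional law of $X$ given $R$.

**Part 1.** Let the $X_j$ be independent and uniform on $q_j$ values, and let $E=X$. Independently for each $j$, let $Y_j=X_j$ with probability $1-\delta_j$, and otherwise let $Y_j$ be uniform on the other values. Report the point mass at $Y_j$. The mean errors are $\delta_j$, and
$$I(X;E|R)=H(X|Y)=\sum_j\phi_{q_j}(\delta_j).$$
Concavity gives $\phi_q(\delta)\ge\phi_q(2\delta)/2$.

**Part 2.** We first build a block for one value $\delta$. Put $\epsilon=27\delta\le1/2$. A pair $(U,W)$ takes the values $(1,1),(2,1),(2,2),(3,2)$ with probabilities $\frac13(1-\epsilon,\epsilon,1,1)$. Each variable receives evidence in $\{0,1,*\}$, with
$$\beta_U(0|\cdot)=\tfrac13(1,1,0),\qquad\beta_U(1|\cdot)=\tfrac13\big(\tfrac\epsilon{1-\epsilon},1,1\big),$$
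$$\beta_W(0|\cdot)=\tfrac13(1,1),\qquad\beta_W(1|\cdot)=\tfrac13(1,\epsilon).$$
The remaining probability goes to $*$. Both kernels have size at most $4/3$.

The joint probabilities of the four values with the outcomes $00$ and $11$ are, respectively,
$$\tfrac1{27}(1-\epsilon,\epsilon,1,0),\qquad\tfrac\epsilon{27}(1,1,1,1).$$
Under both posteriors $W$ is uniform. The marginals of $U$ are $(\frac{1-\epsilon}2,\frac{1+\epsilon}2,0)$ and $(\frac14,\frac12,\frac14)$, at distance $1/4$. Report exact marginals, except that at $11$ we report those of $00$. The outcome $11$ has probability $4\delta$. So the report on $U$ has mean error $\delta$, and the report on $W$ is always exact.

A rule has the same output at these two outcomes. Their contribution to the loss is minimized by the mixture
$$\bar P=\frac{(1,\,2\epsilon,\,1+\epsilon,\,\epsilon)}{2+4\epsilon}\le\big(\tfrac12,\epsilon,\tfrac12,\tfrac\epsilon2\big).$$
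The loss is therefore at least
$$4\delta\,I(P_{11}\|\bar P)\ge4\delta\Big(\frac14\log\frac8{\epsilon^2}-\log4\Big)\ge2\delta\log\frac1{153\delta}.$$

Take independent blocks $(U_j,W_j)$ with parameters $\delta_j$. Put $X_j=(U_j,W_{j-1})$, with indices modulo $k$, and pair the evidence in the same way. The sizes are at most $16/9<2$. Since $k\ge2$, the two components of $X_j$ lie in different blocks and are independent under the posterior. The product of their reports thus has mean error $\delta_j$. Conditional mutual information adds over independent blocks, which proves Part 2.

The last assertion of the theorem follows from (11) and the inequality
$$\phi_q(y)\le y\big(1+\log(q/y)\big).\tag{15}$$
∎

### Proof of Theorem 4

All $\lambda_j$ are equal, so (12) bounds the mean K-L loss by $k\phi_q(2D/k)$. Formula (15) gives the first part of (13). The inequalities of Pinsker and Jensen give the second.

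For the lower bound, suppose $R$ is a function of $E$, and $\tau$ is an involution that preserves both $R$ and the law of $E$. The triangle inequality gives, for every rule,
$$\mathbb E\,V(P_E,\Phi(R))\ge\tfrac12\,\mathbb E\,V(P_E,P_{\tau E}).\tag{16}$$
The last expectation equals the variation distance between the laws of $(X,E)$ and $(X,\tau E)$.

We construct two instances, one for $\log q$ and one for $\log(k/D)$. Unused variables are constant.

**1) The term $\log q$.** Put $d=\lfloor\log_2q\rfloor$, $N=\lceil4/D\rceil$ and $\theta_0=\min\{1,\sqrt{d/N}\}$. Let $m=\lceil2\pi/\theta_0\rceil$ and $\theta=2\pi/m\in[\theta_0/2,\theta_0]$. Let $G$ be the group of multiples of $\theta$ modulo $2\pi$. A *step* in $G^d$ adds $\sigma\theta$ to coordinate $i$, where the sign $\sigma$ and the coordinate $i$ are independent and uniform.

Let $X_1$ be uniform on $G^d$, and let $X_2$ be $X_1$ plus one step. Put $E_j=X_j+Z_j$, where $Z_1,Z_2$ are independent of each other and of $X$. Each $Z_j$ is a sum of two independent parts:

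- $t$ independent steps, with $t$ uniform on $\{0,\dots,N-1\}$;
- a vector with independent coordinates, each having probabilities $(1+\cos y)/m$, $y\in G$.

Every value of $Z_j$ has probability at most $(2/m)^d$, so the sizes are at most $2^d\le q$.

One extra step changes the law of $Z_j$ by at most $1/N$ in variation distance. Hence, for $j=1,2$, the law of $(X_j,E_1,E_2)$ is within $1/N$ of the law $S$ of $(U,U+Z_1,U+Z_2)$, where $U$ is uniform and independent of $Z_1,Z_2$.

For both variables, report the conditional law $S(\cdot|E_1,E_2)$, or the uniform law where this is undefined. The marginals of the evidence under the two joint laws are also within $1/N$. By the triangle inequality each mean error is at most $2/N$, so the total is at most $D$. The exchange $\tau(e_1,e_2)=(e_2,e_1)$ preserves the report and the law of $E$.

The pair $(X_1,X_2)$ determines its step $(i,\sigma)$. Consider the function
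$$\psi(x,e)=\sigma\sin(e_{1,i}-x_{1,i}),\qquad|\psi|\le1.$$
By symmetry, $\mathbb E\,\psi(X,E)=0$. Since $N\theta^2\le d$,
$$\mathbb E\,\psi(X,\tau E)=\sin\theta\;\mathbb E\cos Z_{2,i}\ge\frac{\sin\theta}2\Big(1-\frac{\theta^2}{2d}\Big)^N\ge\frac{\sin\theta}4.$$
By (16), every rule has mean variation distance at least $(\sin\theta)/16$. This is at least an absolute constant times $\min\{1,\sqrt{D\log q}\}$.

**2) The term $\log(k/D)$.** Use the four merged variables of Example 1, with $\theta=1/(2(L+1))=4\mu$. Write $P^\theta/P^0=\exp\sum_{j=1}^4h_j(x_j)$, where the constant $c$ is included in $h_1$. Let $h_j^+,h_j^-\ge0$ be the positive and negative parts of $h_j$. Define a block by
$$P_{in}=\frac{P^0\exp\sum_jh_j^+}{K},\qquad\beta_j(0|\cdot)=\tfrac12\exp(-h_j^+),\qquad\beta_j(1|\cdot)=\tfrac12\exp(-h_j^-),$$
where $K$ is the normalizing constant. The remaining probability goes to a third symbol, so the sizes are at most 2. The outcomes $0000$ and $1111$ both have probability $\rho=1/(16K)$. Their posteriors are $P^0$ and $P^\theta$.

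By (3), $\sum_jh_j^+\le5$ at the origin and at the points of index $i\le L$. The other points have $P^0$-mass at most $\theta/2$ in total, and $\sum_jh_j^+\le10\cdot2^s$ there. Choose the largest $s\ge0$ with $10\cdot2^s\le10+\log(k/\theta)$. Then
$$K\le\exp(5)+k\exp(10),\qquad2^s\ge\tfrac1{20}\log(k/\theta).$$

Take $M=\min\{\lfloor k/4\rfloor,\lfloor1/\rho\rfloor\}$ independent blocks. Then $c_1\le M\rho\le1$ for an absolute constant $c_1>0$. In each block, report exact marginals, except that at $1111$ we report those of $0000$. By (2), the mean total error is
$$M\rho\cdot\tfrac12\theta^22^{-s}\le\frac{10\,\theta^2}{\log(k/\theta)}.\tag{17}$$

Let $\tau$ exchange the two outcomes in every block. Some block is affected with probability $1-(1-2\rho)^M\ge1-\exp(-2c_1)$. In that case $V(P_E,P_{\tau E})\ge\theta/16$. By (16), every rule has mean variation distance at least an absolute constant times $\theta$.

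Finally, put $\theta_1=\frac1{10}\min\{1,\sqrt{D\log(k/D)}\}$ and choose $L$ so that $\theta\in[\theta_1/2,\theta_1]$. Since $\log y\le\sqrt y$, we have $\theta^2\le\sqrt{kD}$, and so $\log(k/\theta)\ge\frac14\log(k/D)$. Thus (17) is at most $D$.

Since $\log(2qk/D)\le3\max\{\log q,\log(k/D)\}$, one of the two instances gives (14). ∎
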